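\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\calW}{{\mathcal W}}
\newcommand{\calD}{{\mathcal D}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calR}{{\mathcal R}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\fat}{\operatorname{fat}}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\title{Tempered Overfitting of Gradient-Trained ReLU Networks\\ in Classification with Noisy Labels}
\author{Claude}
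\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network that is trained long enough reproduces every wrong label in its training set. Experiments suggest that its error on clean data then settles at a level comparable to the noise rate $\eta$, a behavior called tempered overfitting. For ReLU classifiers trained to convergence, this was known for one-dimensional inputs. We prove it in every fixed dimension $d\ge3$. We study gradient flow on the cross entropy loss from a random initialization, with all layers trained and no regularization. For large samples, with high probability, the flow fits all the noisy labels, and from the time the loss is small its clean error stays between $c\,\eta/\log^{8d+8}(e/\eta)$ and $C\eta^{d/(d+3)}\log^2(e/\eta)$. This includes the limit of infinite time. The result holds for any number of classes, any measurable true classifier, and networks of any depth with a wide last hidden layer and earlier layers of fixed width. For small fixed $\eta$ we also show that the flow reaches the globally maximal margin up to a factor independent of the sample size. For data on a finite union of affine pieces, the intrinsic dimension replaces $d$.
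\end{abstract}

\section{Introduction}

Most large training sets contain wrong labels, and most networks in use have enough parameters to fit them all \cite{Zhang}. One would expect such a fit to ruin the classifier, but usually it does not. A basic question about learning with noisy labels is therefore how much accuracy a trained network loses by memorizing the noise.

Liu, Li, Yang and Wang \cite{Liu} study noisy labels through empirical risk minimization over ReLU networks whose layer norms have product at most $\calB$. For $n$ independent samples, taken in blocks of length one, their statistical error is of order $\calB/\sqrt n$. Two obstacles separate bounds of this kind from the question above. Training is not known to find a global minimizer. Moreover, for the networks studied here, memorizing the noise requires $\calB\gg\sqrt n$ (Theorem \ref{theo:margin}), so the bound is vacuous in the regime of interest.

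Mallinar et al.\ \cite{Mallinar} proposed an answer on the basis of experiments. As $n$ grows in fixed dimension, the clean error of a network that has fitted the noise tends neither to zero nor to chance level, and it is close to linear in the noise rate. They called this \emph{tempered overfitting}. Kornowski, Yehudai and Shamir \cite{KYS} proved it for the limits of gradient flow on two-layer networks with one input and a constant true label. Their bounds are of order $\eta^5$ from below and $\eta^{1/2}$ from above. For fixed dimensions greater than one they gave experiments only.

We prove tempered overfitting for gradient flow in every dimension $d\ge3$. The main points are the following.\\
(1) \textbf{Two-sided error bounds for the trained network.} From the time the loss is small, and for ever after, the clean error lies between $\eta$ and $\eta^{d/(d+3)}$, up to constants and powers of $\log(e/\eta)$ (Theorem \ref{theo:main}). The exponent is thus within $3/(d+3)$ of the observed linear law.\\
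(2) \textbf{A global guarantee for the optimization.} For small fixed $\eta$, gradient flow attains a constant fraction of the largest margin available at any width of the last hidden layer (Theorem \ref{theo:margin}).\\
(3) \textbf{The statistical error at interpolation.} The two-sided bounds hold for every interpolating network of norm $O(\sqrt\eta\,n^{(d+3)/(2d)})$, however it was found (Theorems \ref{theo:upper} and \ref{theo:lower}).\\
(4) \textbf{The role of the dimension.} On a union of affine pieces, the exponents depend only on the intrinsic dimension (Theorem \ref{theo:intrinsic}).

Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} fixes the model. The main results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:dim} treats low-dimensional data, and Section \ref{sec:conclusion} lists what remains open. The appendices contain the quoted results and two auxiliary estimates.

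\section{Related Works}\label{sec:related}

\subsection{Noisy labels and overfitting}

Early stopping protects gradient descent against label noise \cite{LSO,JLT}. Without it, overfitting can be harmless when the dimension is much larger than the sample size \cite{Frei,KYS}. In dimension one, besides the bounds quoted above, \cite{KYS} shows that local maximizers of the margin have error of order $\eta$. Joshi, Vardi and Srebro \cite{Joshi} analyze minimum-norm regression, also in dimension one. Both arguments rely on the ordering of the real line. Harel et al.\ \cite{Harel} prove tempered overfitting for deep networks with binary weights, chosen either with minimal size or at random among the interpolators. Neither rule is a gradient method.

In fixed dimension, interpolation with near-minimal norm is inconsistent in Sobolev spaces and for the associated kernels \cite{RZ,Buchholz,Haas,Karhadkar}. Kernel results describe a network only while its hidden weights stay near their initial values. Under the cross entropy loss every layer eventually diverges, so they do not describe the end of training.

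\subsection{Error estimation and margins}

Width-independent bounds of order $\calB/\sqrt n$ are given in \cite{Golowich}, and are combined with approximation estimates in \cite{JWY,Liu}. For one hidden layer, the finer exponent $(d+3)/(2d)$ governs approximation and metric entropy \cite{Matousek,Bach,SX}. It gives nearly minimax rates for constrained least squares \cite{YZ}. We need this exponent for the fat-shattering dimension, with no logarithmic loss. Our proof of that estimate adapts Matou\v sek's use of partitions with few crossings \cite{Matousek}. The passage from fat-shattering to a margin bound follows Bartlett \cite{Bartlett}.

Lyu and Li \cite{LL} showed that a smoothed normalized margin increases along gradient flow once the loss is small. The direction of the weights converges to a KKT point of the margin problem \cite{LL,JTdir}, but KKT points need not be even locally optimal \cite{VSS}. Chizat and Bach \cite{CB} obtain global optimality at infinite width, under convergence assumptions. Telgarsky \cite{Telgarsky} bounds the margin reached early in training in terms of a kernel margin. We also use an early kernel phase, followed by the monotonicity of \cite{LL}. Our observation is that on noisy labels in fixed dimension, the margin of the random features is already of the same order in $n$ as the global optimum, and that a margin of this order controls the error from both sides.

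\section{Setup of the Learning Problem}\label{sec:setup}

Let $X$ have law $\nu$ on $[0,1]^d$. The true label is $f_0(X)$, where $f_0:[0,1]^d\to\{1,\dots,K\}$ is an arbitrary Borel map and $K\ge2$. We observe $n$ independent copies $(x_i,y_i^\eta)$ of $(X,Y^\eta)$, where $Y^\eta\in\{1,\dots,K\}$ is a noisy label. The noise rate is $\eta=\Prob(Y^\eta\ne f_0(X))$.

\begin{assumption}\label{ass:data}
We have $d\ge3$ and $\eta>0$. For some $\Lambda\ge1$, the density of $\nu$ lies in $[1/\Lambda,\Lambda]$, and $\Prob(Y^\eta\ne f_0(X)\mid X=x)\le\Lambda\eta$ for all $x$.
\end{assumption}

The noise may thus depend on the class and on the instance.

\begin{definition}
For $u\in\R^K$ and a label $a$, put $\mar(u,a)=u_a-\max_{b\ne a}u_b$. For $\phi:[0,1]^d\to\R^K$ and $\gamma\in\R$, put
\[
\calR_\gamma(\phi)=\nu\{x:\mar(\phi(x),f_0(x))\le\gamma\}.
\]
The clean error of $\phi$ is $\calR(\phi)=\calR_0(\phi)$.
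\end{definition}

Let $\sigma(t)=\max(t,0)$ and $\tilde x=(x,1)$. A network with $\calD\ge1$ hidden layers is
\[
\phi_\theta(x)=V\sigma(Wz(x)),\qquad z(x)=\sigma(U_{\calD-1}\cdots\sigma(U_1\tilde x)),
\]
where $z(x)=\tilde x$ if $\calD=1$. The case $\calD=1$ is the usual two-layer network with hidden biases. The matrices $U_l$ have fixed sizes. The matrix $W$ has $\calW$ rows, and $\calW$ grows with $n$. The parameter is $\theta=(U_1,\dots,U_{\calD-1},W,V)$. All matrix norms are Frobenius norms, and
\[
\calB(\theta)=\|V\|\,\|W\|\prod_{l=1}^{\calD-1}\|U_l\|.
\]

\begin{definition}
The total cross entropy loss is $L(\theta)=-\sum_{i=1}^n\log\big(\mathrm{softmax}(\phi_\theta(x_i))_{y_i^\eta}\big)$. A gradient flow is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ with $\dot\theta_t\in-\partial L(\theta_t)$ for almost every $t$. Here $\partial$ is the Clarke subdifferential.
\end{definition}

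\begin{assumption}\label{ass:init}
Put $\lambda=1$ if $\calD=1$ and $\lambda=\sqrt\calW$ if $\calD\ge2$. The width satisfies $\calW/\lambda\ge n^4$. At time zero, the entries of $W$ and $V$ are centered Gaussians, independent of each other and of the data. Those of $W$ have a fixed positive variance. Those of $V$ have a common standard deviation of at most $2/(\lambda\sqrt\calW)$, possibly zero. Each initial $U_l$ is a fixed matrix such that, for every vector $v\ne0$, the rows $u$ with $u\cdot v>0$ span the input space of that layer.
\end{assumption}

For $\calD=1$ this covers the He and LeCun scalings, with biases drawn like the weights. The condition on $U_l$ is a form of the injectivity condition of \cite{Puthawala}. A Gaussian matrix with $p'$ rows and $p\le cp'$ columns satisfies it with probability at least $1-e^{-cp'}$. Indeed, any $p$ rows are linearly independent, and by the VC inequality every open halfspace bounded by a hyperplane through the origin contains a quarter of the rows.

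Constants $c,C>0$ may change from line to line. They depend only on $d,K,\Lambda$, the initial variance of $W$ and the initial matrices $U_l$. In particular they do not depend on $\eta$, $f_0$, $n$ or $\calW$. We write \emph{w.h.p.}\ for ``with probability tending to one as $n\to\infty$'', the law of $(X,Y^\eta)$ being fixed, and we always take $n$ large. We use the notation
\[
q=\frac{2d}{d+3}\in[1,2),\qquad h=n^{-1/d},\qquad B_n=\sqrt\eta\,n^{1/q}=\sqrt{\eta n}\,h^{-3/2}\le n .
\]

\section{The Clean Error under Noisy Labels}\label{sec:main}

\begin{theorem}\label{theo:main}
Under Assumptions \ref{ass:data} and \ref{ass:init}, the following holds w.h.p.\ for every gradient flow started at $\theta_0$. The time $t_0=\inf\{t:L(\theta_t)\le1/n\}$ is finite. For all $t\ge t_0$, the network $\phi_{\theta_t}$ assigns the label $y_i^\eta$ to every $x_i$, and
\begin{equation}\label{eq:main}
\frac{c\,\eta}{\log^{8d+8}(e/\eta)}\ \le\ \calR(\phi_{\theta_t})\ \le\ C\eta^{\frac d{d+3}}\log^2(e/\eta).
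\end{equation}
As $t\to\infty$ the norm of every layer tends to infinity, and \eqref{eq:main} also holds at every limit point of $\theta_t/\|\theta_t\|$.
\end{theorem}

The normalized margin of a network is $\gamma(\theta)=\min_i\mar(\phi_\theta(x_i),y_i^\eta)/\calB(\theta)$. Let $\gamma^*$ be its supremum over all parameters and all widths $\calW$.

\begin{theorem}\label{theo:margin}
There is a constant $\eta_0>0$ such that, under the same assumptions and for $\eta\le\eta_0$, w.h.p.\ every gradient flow satisfies
\[
c\,\eta^{-\frac12}n^{-\frac{d+3}{2d}}\ \le\ \liminf_{t\to\infty}\gamma(\theta_t)\ \le\ \gamma^*\ \le\ C(\eta n)^{-\frac{d+3}{2d}}.
\]
In particular, $\liminf_t\gamma(\theta_t)\ge c\,\eta^{3/(2d)}\gamma^*$.
\end{theorem}

Both proofs are given in Section \ref{sec:proof}.

\begin{remark}
The lower bound in \eqref{eq:main} shows that more data cannot remove the damage done by memorization. The upper bound shows that this damage is small when $\eta$ is small, however long training continues. Suppose that wrong labels are drawn uniformly, at a constant rate $\eta<1-1/K$. Then the excess misclassification risk on the noisy distribution is $1-\eta K/(K-1)$ times the probability of missing the true label, so it obeys the same bounds up to this factor.
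\end{remark}

\section{Proof of Theorems \ref{theo:main} and \ref{theo:margin}}\label{sec:proof}

Fix $C_0\ge1$. Call a network of any width \emph{admissible} if
\[
\mar(\phi_\theta(x_i),y_i^\eta)\ge1\ \text{ for all } i,\qquad\calB(\theta)\le C_0B_n .
\]
Subsection \ref{sub:analysis} gives two structural facts. Subsection \ref{sub:stat} bounds the error of all admissible networks, with constants that may depend on $C_0$. Subsection \ref{sub:approx} shows that the initial features already support an admissible network. Subsection \ref{sub:opt} shows that the flow, after rescaling, stays close to one.

\subsection{Error analysis}\label{sub:analysis}

Let $\calS(B)$ be the class of finite sums $\sum_jc_j\sigma(w_j\cdot\tilde x)$ on $\R^d$, with $w_j$ in the unit sphere $S^d$ and $\sum_j|c_j|\le B$. Any $J$ sets of the form $\{x:w\cdot\tilde x>0\}$ cut $\R^d$ into at most $2^J$ cells. Let $\calS_J(B)$ be the class of functions that, for some such partition, agree on each cell with a member of $\calS(B)$. On $N$ given points, these cells induce at most $(N+1)^{(d+1)J}$ partitions.

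\begin{lemma}\label{lem:pieces}
There is $J$, depending only on the sizes of the $U_l$, such that $\phi_{\theta,a}-\phi_{\theta,b}\in\calS_J(2\calB(\theta))$ for all $\theta$ and all labels $a,b$.
\end{lemma}

\begin{proof}
Take a unit in one of the first $\calD-1$ layers, and an activation pattern of the layers before it. Under that pattern, the input of the unit is an affine function of $x$. There are boundedly many such functions, and their signs determine all the activations. On each cell, therefore, $z(x)=A\tilde x$ with $A$ of operator norm at most $\prod_l\|U_l\|$. If $w_j$ are the rows of $W$, then $\sum_j|V_{aj}-V_{bj}|\,|A^\top w_j|\le2\calB(\theta)$ by the Cauchy--Schwarz inequality.
\end{proof}

For $b\ne y_i^\eta$, let $g_{ib}=\phi_{\theta,y_i^\eta}(x_i)-\phi_{\theta,b}(x_i)$ and $p_{ib}=\mathrm{softmax}(\phi_\theta(x_i))_b$. Put
\[
P=\sum_{i,b}p_{ib},\qquad\Gamma=-\log(e^L-1).
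\]
Write $L=\sum_iL_i$ with $L_i=\log(1+\sum_be^{-g_{ib}})$. Then
\begin{equation}\label{eq:basic}
g_{ib}\ge\Gamma\ge-L,\qquad P=\sum_i(1-e^{-L_i})\ge1-e^{-L}.
\end{equation}
The next lemma is the layerwise form of the monotonicity theorem of Lyu and Li \cite{LL}. It is essential that the margin be normalized by the product $\calB(\theta)$ and not by a power of $\|\theta\|$, because our layers start with very different norms.

\begin{lemma}\label{lem:mono}
Along a gradient flow, $\dot\Gamma\ge\|\dot\theta\|^2/P$ almost everywhere. The squared norms of all layers have the same derivative $2S$, where $S=\sum_{i,b}p_{ib}g_{ib}\ge P\Gamma$. Once $\Gamma>0$, the ratio $\Gamma/\calB(\theta)$ is nondecreasing.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:chain} and \eqref{eq:basic}, $\dot\Gamma=\|\dot\theta\|^2/(1-e^{-L})\ge\|\dot\theta\|^2/P$. Each $g_{ib}$ is positively homogeneous of degree one in each layer $A$. Hence $\langle A,-\nabla_AL\rangle=S$ wherever $L$ is differentiable. This identity passes to limits and convex combinations, so $\langle A,\dot A\rangle=S$. It follows that
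\[
\frac d{dt}\log\calB=S\sum_A\|A\|^{-2},\qquad\|\dot\theta\|^2\ge S^2\sum_A\|A\|^{-2}.
\]
If $\Gamma>0$, then $\dot\Gamma/\Gamma\ge\|\dot\theta\|^2/(P\Gamma)\ge\|\dot\theta\|^2/S\ge\frac d{dt}\log\calB$.
\end{proof}

\subsection{Statistical error}\label{sub:stat}

A class $\calG$ \emph{$t$-shatters} points $v_1,\dots,v_N$ if there are levels $s_i$ such that, for every $\varepsilon\in\{\pm1\}^N$, some $g\in\calG$ has $\varepsilon_i(g(v_i)-s_i)\ge t$ for all $i$. The largest such $N$, with points in $[0,1]^d$, is $\fat_t\calG$. On $\R^m$ we use the normalized norm $\|u\|_m^2=m^{-1}\sum_iu_i^2$.

\begin{lemma}\label{lem:fat}
For all $B,t>0$, we have $\fat_t\calS_J(B)\le C(1+(B/t)^q)$.
\end{lemma}

\begin{proof}
Suppose first that $\calS(1)$ $t$-shatters $N\ge2(d+2)$ points. The class is convex and symmetric, so we may take all levels to be zero. Put $r=N^{-1/d}$ and order the points as in Lemma \ref{lem:CW}. Integrating the crossing bound over the coordinate halfspaces shows that the resulting path has length at most $CNr$. Cut the path into groups of $d+2$ consecutive points, and keep the half with the smallest diameters. This gives $m\ge cN$ disjoint groups $G$ of diameter at most $Cr$. Every open halfspace splits at most $Cmr$ of them.

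On each group choose coefficients $a_G(v)$ with $\sum_{v\in G}|a_G(v)|=1$ that annihilate all affine functions. Define $\Pi f=(\sum_{v\in G}a_G(v)f(v))_G\in\R^m$, and let $u(w)$ be the image of $\sigma(w\cdot\tilde x)$ under $\Pi$. A coordinate of $u(w)$ vanishes unless its group is split by $\{w\cdot\tilde x>0\}$. Each coordinate is at most $Cr$ in absolute value and is $C$-Lipschitz in $w\in S^d$. Thus
\[
\|u(w)\|_m\le Cr^{3/2},\qquad\|u(w)-u(w')\|_m\le Cr^{1/2}|w-w'|.
\]
By Lemma \ref{lem:cover} with $M=N$, the set $\Pi\calS(1)$ is covered by $e^{CN}$ balls of radius $Cr^{3/2}N^{-1/2}=CN^{-1/q}$.

By shattering, for every $\varepsilon\in\{\pm1\}^m$ this convex set contains a point $u$ with $\varepsilon_Gu_G\ge t$ for all $G$. Taking convex combinations one coordinate at a time, we see that it contains $[-t,t]^m$. A ball of radius $\rho$ for $\|\cdot\|_m$ has volume at most $(C\rho)^m$. Comparing volumes gives $t\le CN^{-1/q}$. By scaling, $\fat_t\calS(B)\le N_0:=\lceil C(1+(B/t)^q)\rceil$.

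Now let $\calS_J(B)$ $t$-shatter $N\ge N_0$ points. For a fixed partition, the sign patterns realized with margin $t$ on one cell have VC dimension at most $N_0$. Sauer's lemma gives $2^N\le(N+1)^{(d+1)J}(eN/N_0)^{2^JN_0}$, so $N\le CN_0$.
\end{proof}

\begin{theorem}\label{theo:upper}
W.h.p., every admissible network satisfies $\calR_{1/2}(\phi)\le C\eta^{d/(d+3)}\log^2(e/\eta)$.
\end{theorem}

\begin{proof}
We may assume $\eta\le1/4$. W.h.p.\ at most $2\eta n$ labels are wrong. Fix $a\ne b$, and let $g$ equal $\phi_a-\phi_b$ on $\{f_0=a\}$ and $1$ elsewhere. Then $g(x_i)\ge1$ at every correctly labeled point. By Lemmas \ref{lem:pieces} and \ref{lem:fat}, the functions $g$ arising from networks with $\calB(\theta)\le C_0B_n$ form a class with $\fat_{1/16}\le CB_n^q=C\eta^{d/(d+3)}n$. Apply Lemma \ref{lem:margin} with $\epsilon=2\eta$, and sum over $(a,b)$.
\end{proof}

The lower bound needs a different argument. If a network erred only very near the mislabeled points, its second differences at these points would be positive at every scale. Its norm is too small to distinguish these points from typical ones in that way. It would therefore be almost convex around most points, and this would force it to grow too fast.

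\begin{theorem}\label{theo:lower}
W.h.p., every admissible network satisfies $\calR_{-1/2}(\phi)\ge c\,\eta/\log^{8d+8}(e/\eta)$.
\end{theorem}

\begin{proof}
Choose $a\ne b$ such that the event $\{f_0(X)=a,\,Y^\eta=b\}$ has probability at least $\eta/K^2$. Let $Q$ be the law of $X$ given this event. It is carried by $\Omega=\{f_0=a\}$, and by Assumption \ref{ass:data} its density is at most $C$. Condition on the set of indices for which the event occurs, and call the corresponding points $x_1,\dots,x_m$. They are independent with law $Q$, and w.h.p.\ $m\ge\eta n/(2K^2)$.

For an admissible network, $f=\phi_a-\phi_b$ lies in $\calS_J(B)$ with $B=2C_0B_n\le C\sqrt m\,h^{-3/2}$, and $f(x_i)\le-1$ for $i\le m$. Put
\[
E=\{x\in\Omega:f(x)\le-\tfrac12\},\qquad k=\lceil\log(e/\eta)\rceil,\qquad T=T_0k^2,
\]
where $T_0$ is a large integer constant. The constants $C$ below do not depend on $T_0$. Since $\calR_{-1/2}(\phi)\ge|E|/\Lambda$, where $|E|$ is the Lebesgue measure, it suffices to rule out
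\begin{equation}\label{eq:small}
|E|\le\eta\,T^{-4d-4}.
\end{equation}
Assume \eqref{eq:small}. None of the high-probability events used below depends on $f$.

Let $Z$ be uniform on the centered ball of radius $hT^{-4}$. For $0\le l\le k$ put
\[
Z_l=T^lZ,\qquad R_l=hT^{l-4},\qquad D_l(x)=f(x+Z_l)+f(x-Z_l)-2f(x).
\]
Let $\Q$ be the law of $(X,Z)$ when $X\sim Q$ is independent of $Z$. Define $\Q_m$ in the same way, with $X$ uniform on $\{x_1,\dots,x_m\}$. Translation is continuous in $L^1$, and $T,k$ are fixed while $h\to0$. Hence, for $|j|\le T$ and $l\le k$,
\begin{equation}\label{eq:shift}
\text{under $\Q$, the law of $(X+jZ_l,Z)$ is within $o(1)$ of $\Q$ in total variation.}
\end{equation}

\emph{Step 1: $\Q_m(D_l(X)<1)\le CT^{-2}$.} If both points $x_i\pm Z_l$ lie in $\Omega\setminus E$, then $D_l(x_i)\ge1$. By \eqref{eq:shift} and Markov's inequality, $\Q_m(X+Z_l\notin\Omega)\to0$ in probability. Let $\varrho$ be the density of $X+Z_l$ under $\Q_m$. It is an average of $m$ normalized indicators of balls, so
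\[
\E\int\varrho^2\le C+\frac C{mR_l^d}\le\frac{CT^{4d}}\eta .
\]
With $\Upsilon=T^{4d+2}/\eta$ we have $\int_E\varrho\le\Upsilon|E|+\int(\varrho-\Upsilon)_+$. The first term is at most $T^{-2}$. The second has mean at most $\E\int\varrho^2/\Upsilon\le CT^{-2}$, and it changes by at most $2/m$ when one point is moved. By McDiarmid's inequality it is at most $CT^{-2}$ w.h.p. The claim follows, since $Z$ is symmetric.

\emph{Step 2: $\Q(D_l(X)\le1-\tau_l)\le CT^{-2}$, where $\tau_l=T^{3l/2-1}$.} Write $R=R_l$. Since $d\ge3$, we have $R\gg\sqrt{\log m/m}$. By the VC inequality, w.h.p.\ at most $CRm$ of the points lie within distance $R$ of any hyperplane. Assume this, fix a vector $v$ with $|v|\le R$, and write $\Delta_vf(x)=f(x+v)+f(x-v)-2f(x)$.

For $w\in S^d$, let $u(w)\in\R^m$ list the values of $\Delta_v\sigma(w\cdot\tilde x)$ at the points $x_i$. A coordinate vanishes unless $x_i$ is within $R$ of the hyperplane $w\cdot\tilde x=0$. Each coordinate is at most $2R$ in absolute value and is $C$-Lipschitz in $w$. Thus
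\[
\|u(w)\|_m\le CR^{3/2},\qquad\|u(w)-u(w')\|_m\le CR^{1/2}|w-w'|.
\]
For any $f\in\calS_J(B)$, the three points $x_i,x_i\pm v$ lie in one cell for all but $CRm$ indices $i$. Outside these indices, $(\Delta_vf(x_i))_i$ is pieced together from at most $2^J$ vectors in $B$ times the absolutely convex hull of $u(S^d)$, along one of at most $m^C$ partitions.

Let $\psi$ equal $1$ on $(-\infty,1-\tau_l]$, equal $0$ on $[1,\infty)$, and be linear in between. Apply Lemma \ref{lem:cover} with $M=\lceil mT^{-5}\rceil$. The vectors $(\psi(\Delta_vf(x_i)))_i$, $f\in\calS_J(B)$, then have a cover in the normalized $\ell_1$ norm with radius at most
\[
\frac{CBR^{3/2}}{\tau_l\sqrt M}+CR\le\frac{CT^{3(l-4)/2}\,T^{5/2}}{T^{3l/2-1}}+CR\le CT^{-2}.
\]
The logarithm of its size is at most
\[
CM\log\Big(2+\frac{R^{-d}}M\Big)+C\log m\le CM\log\frac{CT^{4d+5}}\eta+C\log m\le CmT^{-4}.
\]
By the bound for finite classes, their Rademacher average is at most $CT^{-2}$. Symmetrizing for each value $v$ of $Z_l$ and then averaging over $v$, we obtain
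\[
\E\sup_{f\in\calS_J(B)}\int\psi(D_l(X))\,d(\Q-\Q_m)\le CT^{-2}+o(1).
\]
By McDiarmid's inequality the supremum is at most $CT^{-2}$ w.h.p. Together with Step 1, this proves the claim.

\emph{Step 3: growth across scales.} Put $\gamma_l=\frac12T^{3l/2}$ and $\pi_l=\Q(D_l(X)\ge\gamma_l)$. Step 2 gives $\pi_0\ge1-CT^{-2}$. Second differences satisfy the identity
\[
D_{l+1}(X)=\sum_{|j|<T}(T-|j|)\,D_l(X+jZ_l),
\]
in which the weights sum to $T^2$. Let $\Phi\in[0,1]$ be the fraction of the total weight carried by terms with $D_l(X+jZ_l)\ge\gamma_l$. By \eqref{eq:shift} its mean is $\pi_l+o(1)$, so $\Phi\ge2T^{-1/2}$ with probability at least $\pi_l-2T^{-1/2}-o(1)$. By Step 2 and \eqref{eq:shift}, all the values $D_l(X+jZ_l)$ exceed $-\tau_l$, except with probability $C/T$. When both events occur,
\[
D_{l+1}(X)\ge T^2(2T^{-1/2}\gamma_l-\tau_l)=T^{3(l+1)/2}(1-T^{-1/2})\ge\gamma_{l+1}.
\]
Hence $\pi_{l+1}\ge\pi_l-CT^{-1/2}$, and $\pi_k\ge1-CT_0^{-1/2}\ge1/2$ for large $T_0$.

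\emph{Step 4: the contradiction.} We have $\gamma_k\ge T_0/(2\eta)$. The function $g=1-2f/\gamma_k$ is at least $1$ at $x_1,\dots,x_m$. Since $q\ge1$ and $B^q\le Cn$, Lemma \ref{lem:fat} shows that these functions form a class with
\[
\fat_{1/16}\le C(1+n/\gamma_k)\le Cm/T_0 .
\]
Apply Lemma \ref{lem:margin} with a small absolute $\epsilon$. For large $T_0$ it gives $Q(f\ge\gamma_k/4)\le1/10$ w.h.p. If $X\in\Omega\setminus E$ and both values $f(X\pm Z_k)$ are below $\gamma_k/4$, then $D_k(X)<\gamma_k/2+1<\gamma_k$. By \eqref{eq:shift} and \eqref{eq:small},
\[
\pi_k\le\tfrac15+C|E|+o(1)<\tfrac12 .
\]
This contradicts Step 3.
\end{proof}

\subsection{Approximation error}\label{sub:approx}

Let $H_t(x)=\sigma(W_tz_t(x))\in\R^\calW$ be the last hidden layer at time $t$.

\begin{theorem}\label{theo:approx}
There is a constant $C_1$ such that w.h.p.\ some matrix $\bar V$ satisfies
\[
\|\bar V\|\le\beta:=\frac{C_1B_n}{\sqrt\calW},\qquad\mar(\bar VH_0(x_i),y_i^\eta)\ge2\ \text{ for all }i.
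\]
\end{theorem}

\begin{proof}
\emph{Step 1: a chart.} Let $U$ be one of the initial matrices $U_l$, and let $v_s=v'+s(v-v')$. By Assumption \ref{ass:init}, with sums over the rows $u$ of $U$,
\[
\langle\sigma(Uv)-\sigma(Uv'),U(v-v')\rangle=\int_0^1\sum_{u\cdot v_s>0}(u\cdot(v-v'))^2\,ds\ge c|v-v'|^2 .
\]
So $z_0(x)=\mathcal Z(\tilde x)$ for a bi-Lipschitz, positively homogeneous map $\mathcal Z$ into some space $\R^{p+1}$. We may assume that $p$ is odd. Otherwise we append a zero coordinate to $z_0$ and an independent Gaussian column to $W_0$, which leaves $H_0$ unchanged.

Let $e$ be the unit vector with equal positive entries. Since $z_0(x)$ has nonnegative entries, $\kappa(x)=e\cdot z_0(x)$ lies in $[c,C]$. Write $z_0(x)=\kappa(x)(\xi(x)+e)$ with $\xi(x)\in e^\perp\cong\R^p$. The map $\xi$ is Lipschitz and bounded by a constant $R$. Also
\[
|\xi(x)-\xi(x')|\ge c\,|\tilde x/\kappa(x)-\tilde x'/\kappa(x')|\ge c|x-x'|,
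\]
because $x$ is recovered from $\tilde x/\kappa(x)$ on dividing by the last coordinate.

\emph{Step 2: a smooth interpolant.} Put $\xi_i=\xi(x_i)$. These points are almost surely distinct. Smooth functions are dense in $L^1$ of the law of $\xi(X)$. So there is $F^0\in C_c^\infty(\R^p;[0,2]^K)$, independent of $n$, such that $\mar(F^0(\xi(X)),f_0(X))\ge1$ with probability at least $1-\eta$. Let $I$ be the set of $i$ with $\mar(F^0(\xi_i),y_i^\eta)<1$. Then $\Prob(i\in I)\le2\eta$.

We correct these points with local bumps, as in \cite{RZ}, and add a linear factor to control close pairs. Let $r_i\le r_i'$ be the distances from $\xi_i$ to its nearest and second nearest neighbors, and let $\xi_{i^*}$ be a nearest neighbor. Fix a smooth $\varphi$ with $\varphi(0)=1$ and support in the centered ball of radius $1/4$, and put
\[
F_i(\xi)=\varphi\Big(\frac{\xi-\xi_i}{r_i'}\Big)\,\frac{(\xi-\xi_{i^*})\cdot(\xi_i-\xi_{i^*})}{r_i^2}.
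\]
Then $F_i(\xi_i)=1$ and $F_i(\xi_j)=0$ for $j\ne i$. Obtain $F$ from $F^0$ by adding $3F_i$ to the coordinate $y_i^\eta$, for each $i\in I$. Then $\mar(F(\xi_i),y_i^\eta)\ge1$ for all $i$.

No point lies in the supports of three of the $F_i$. Otherwise the center with the largest $r_i'$ would have two neighbors within distance $r_i'/2$. The derivatives of $F_i$ of order $j$ are bounded by $C(r_i'/r_i)(r_i')^{-j}$. The Sobolev order $s=(p+3)/2$ is an integer, so
\[
\|F-F^0\|_{H^s}^2\le Ch^{-3}\sum_{i\in I}\Xi_i,\qquad\Xi_i=(h/r_i)^2\,(h/r_i').
\]

Given $(x_i,y_i^\eta)$, we have $\Prob(r_i\le th)\le Ct^d$ and $\Prob(r_i'\le th)\le Ct^{2d}$. Since $d\ge3$, H\"older's inequality with exponents $5/4$ and $5$ gives $\E[\Xi_i^{1.1}\mid x_i,y_i^\eta]\le C$. Hence the terms with $\Xi_i>n^{1/4}$ have total mean $o(n)$. The sum $\sum_{i\in I}\min(\Xi_i,n^{1/4})$ has mean at most $C\eta n$.

For each $j$, only boundedly many $i$ satisfy $|\xi_i-\xi_j|\le r_i'$, because a cone with apex $\xi_j$ and angular diameter less than $\pi/3$ contains at most two such points $\xi_i\ne\xi_j$. Resampling one observation therefore changes the truncated sum by at most $Cn^{1/4}$. By the Efron--Stein inequality its variance is at most $Cn^{3/2}$. Thus $\sum_{i\in I}\Xi_i\le C\eta n$ w.h.p. Since $F^0$ is fixed and $B_n\to\infty$, w.h.p.
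\begin{equation}\label{eq:sobolev}
\|F\|_{H^s}\le CB_n .
\end{equation}

\emph{Step 3: an integral representation.} We use the known embedding of $H^{(p+3)/2}$ into the space of ReLU ridge integrals \cite{Bach,MSX}, and include its proof. Fourier inversion in polar coordinates gives
\[
F(\xi)=\int_{S^{p-1}}G_\omega(\omega\cdot\xi)\,d\omega,\qquad G_\omega(t)=c_p\int_\R\hat F(\zeta\omega)|\zeta|^{p-1}e^{i\zeta t}\,d\zeta ,
\]
where $G_\omega$ is real. By Plancherel's theorem,
\[
\int_{S^{p-1}}\|G_\omega\|_{H^2(\R)}^2\,d\omega\le C\int_{\R^p}|\hat F(v)|^2|v|^{p-1}(1+|v|^2)^2\,dv\le C\|F\|_{H^s}^2 .
\]
Let $\chi$ be smooth, equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. For $|t|\le R$ we have $G_\omega(t)=\int(\chi G_\omega)''(b)\,\sigma(t-b)\,db$.

Write a row of $W_0$ as $w=\rho(\omega-be)$, so that $w\cdot z_0(x)=\rho\kappa(x)(\omega\cdot\xi(x)-b)$. The joint density $\varpi$ of $(\rho,\omega,b)$ is bounded below on the set where $1\le\rho\le2$ and $|b|\le R+1$. Put $\alpha(w)=(\chi G_\omega)''(b)/(\rho\varpi)\in\R^K$ on that set, and $\alpha(w)=0$ elsewhere. By \eqref{eq:sobolev},
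\[
\E_w[\alpha(w)\sigma(w\cdot z_0(x))]=\kappa(x)F(\xi(x)),\qquad\E_w|\alpha|^2\le CB_n^2 .
\]
Moreover $\sigma(w\cdot z_0(x))\le C$ on the support of $\alpha$. Multiply $\alpha$ by a constant so that the function it represents has margin at least $3$ on the sample.

\emph{Step 4: finite width.} Condition on the data. Set $\alpha$ to zero where $|\alpha|>C'B_n^2$. For a large constant $C'$, this moves the represented function by at most $1/4$. Let $\bar V$ have columns $\alpha(w_j)/\calW$, where $w_j$ are the rows of $W_0$. By Chebyshev's inequality, every $\bar VH_0(x_i)$ is within $1/4$ of its mean, except with probability $CnB_n^2/\calW\le C/n$. The margins are then at least $2$. Finally, $\calW\|\bar V\|^2$ has mean at most $CB_n^2$ and variance at most $CB_n^6/\calW=o(B_n^4)$. This gives the bound on $\|\bar V\|$.
\end{proof}

\subsection{Optimization error}\label{sub:opt}

\begin{theorem}\label{theo:flow}
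W.h.p., every gradient flow has finite times $t_0<t_1$, with $t_0$ as in Theorem \ref{theo:main}, such that $\Gamma_t>0$ for $t\ge t_0$ and the following hold.\\
(1) For $t_0\le t\le t_1$, there is a network $\phi_{\theta'}$ with $\calB(\theta')\le CB_n$ and $\sup_{x\in[0,1]^d}|\phi_{\theta_t}(x)/\Gamma_t-\phi_{\theta'}(x)|\le1/20$.\\
(2) For $t\ge t_1$, we have $\calB(\theta_t)\le CB_n\Gamma_t$.
\end{theorem}

\begin{proof}
W.h.p.\ the conclusion of Theorem \ref{theo:approx} holds, and
\[
\|W_0\|\le C\sqrt\calW,\qquad\|V_0\|\le C/\lambda,\qquad\sup_x|V_0H_0(x)|\le\sqrt{\log n}.
\]
For the last bound, condition on $W_0$. Each coordinate of $V_0H_0(x)$ is then a Gaussian process on the cube with bounded variance and with increments of standard deviation at most $C|x-x'|$. Its expected supremum is bounded, by Dudley's inequality. From \eqref{eq:basic} we get $-Cn\sqrt{\log n}\le\Gamma_0\le2\sqrt{\log n}$. Note also that $\beta\le C/n$.

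\emph{The early phase.} There is a constant $C_2$ such that
\[
|H_t(x)-H_0(x)|\le C_2\lambda\|\theta_t-\theta_0\|.
\]
This holds always if $\calD=1$, and for $\|\theta_t-\theta_0\|\le1$ if $\calD\ge2$. Put $s_*=1/(2C_2\lambda\beta)$. If $\calD\ge2$, then $s_*\le C/B_n\le1$. Let $t_1$ be the first time at which $\|\theta_t-\theta_0\|=s_*$.

Up to time $t_1$, the network $\bar VH_t$ has margin at least $1$ on the sample. The partial gradient $\nabla_VL$ is continuous in $\theta$, so $\dot V=-\nabla_VL$ and $\langle\dot V,\bar V\rangle\ge P$. Thus $\|\dot\theta\|\ge P/\beta$, and Lemma \ref{lem:mono} gives $\dot\Gamma\ge\|\dot\theta\|/\beta\ge P/\beta^2$. On a bounded set of parameters, $\Gamma$ is bounded and $P$ is bounded below by a positive number. Hence $t_1<\infty$. Integrating, we obtain
\begin{equation}\label{eq:length}
\|\theta_{t'}-\theta_t\|\le\beta(\Gamma_{t'}-\Gamma_t),\qquad0\le t\le t'\le t_1 .
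\end{equation}
Since $s_*/\beta\ge c\calW/(\lambda B_n^2)\ge cn^2$, it follows that
\begin{equation}\label{eq:t1}
\Gamma_{t_1}\ge s_*/\beta+\Gamma_0\ge s_*/(2\beta)\ge cn^2 .
\end{equation}
Therefore $0<t_0<t_1$ and $\log(n/2)\le\Gamma_{t_0}\le\log n$. By \eqref{eq:length} we also have, for $t\le t_1$,
\begin{equation}\label{eq:init}
\sup_x|V_0H_t(x)|\le\sqrt{\log n}+C\beta(\Gamma_t-\Gamma_0)\le C\sqrt{\log n}+C\max(\Gamma_t,0)/n .
\end{equation}
On the same interval, $\|W_t\|\le C\sqrt\calW$ and all $\|U_l\|$ are bounded by $C$.

\emph{Proof of (1).} We use a comparator, in the manner of \cite{JTwidth}. Put $V^*=V_0+4\log n\cdot\bar V$. For $t\le t_0$, \eqref{eq:init} shows that $V^*H_t$ has margin at least $3\log n$. Its loss is then at most $Kn^{-2}\le L(\theta_t)$. The loss is convex in $V$, so $\langle\nabla_VL(\theta_t),V_t-V^*\rangle\ge0$. Hence $\|V_t-V^*\|$ does not increase on $[0,t_0]$, and $\|V_{t_0}-V_0\|\le8\beta\log n$. With \eqref{eq:length}, this gives
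\[
\|V_t-V_0\|\le C\beta\Gamma_t,\qquad t_0\le t\le t_1 .
\]
Obtain $\theta'$ from $\theta_t$ by replacing $V_t$ with $(V_t-V_0)/\Gamma_t$. Then $\calB(\theta')\le C\beta\sqrt\calW\le CB_n$. The difference $\phi_{\theta_t}/\Gamma_t-\phi_{\theta'}=V_0H_t/\Gamma_t$ is uniformly $o(1)$ by \eqref{eq:init}.

\emph{Proof of (2).} We have $\|V_{t_1}\|\le C/\lambda+s_*\le2s_*$. By \eqref{eq:t1}, $\calB(\theta_{t_1})/\Gamma_{t_1}\le C\beta\sqrt\calW\le CB_n$. Lemma \ref{lem:mono} extends this bound to all later times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Let $t\ge t_0$. By \eqref{eq:basic}, $\phi_{\theta_t}/\Gamma_t$ has margin at least $1$ on the sample. In both cases of Theorem \ref{theo:flow}, it is within $1/20$ of a network $\phi'$ whose product of norms is at most $CB_n$. So $2\phi'$ is admissible for a suitable constant $C_0$, and its margins differ from those of $2\phi_{\theta_t}/\Gamma_t$ by at most $1/5$ everywhere on the cube. Hence
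\[
\calR_{-1/2}(2\phi')\le\calR(\phi_{\theta_t})\le\calR_{1/2}(2\phi'),
\]
and Theorems \ref{theo:upper} and \ref{theo:lower} give \eqref{eq:main}.

Suppose that $\Gamma_t$ stayed bounded. Then $S\ge P\Gamma$ would be bounded below by a positive number for $t\ge t_1$. By Lemma \ref{lem:mono} every layer would diverge, contradicting Theorem \ref{theo:flow}(2). So $\Gamma_t\to\infty$, and $\calB(\theta_t)\ge c\,\Gamma_t\to\infty$. The squared layer norms differ by constants, so they all diverge and their ratios tend to one. A limit point $\bar\theta$ of $\theta_t/\|\theta_t\|$ therefore has no zero layer, and $\gamma(\bar\theta)\ge c/B_n$ by Theorem \ref{theo:flow}(2). A positive multiple of $\phi_{\bar\theta}$ is admissible, and \eqref{eq:main} follows for it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:margin}]
The first inequality follows from Theorem \ref{theo:flow}(2) and \eqref{eq:basic}. For the last, suppose that a network has margin at least $1$ on the sample and $\calB(\theta)\le(c_0\eta n)^{1/q}$, where $c_0\le1$ is a small constant. It is admissible, since $1/q>1/2$.

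Take $a,b,Q,m$ as in the proof of Theorem \ref{theo:lower}. The function $g=\phi_b-\phi_a$ is at least $1$ at $x_1,\dots,x_m$, and it lies in a fixed class with $\fat_{1/16}\le Cc_0m$. For small $c_0$, Lemma \ref{lem:margin} gives $Q(g>1/2)\ge1/2$ w.h.p. The density of $Q$ is bounded, so $\calR(\phi)\ge c$. This contradicts Theorem \ref{theo:upper} when $\eta_0$ is small enough.
\end{proof}

\section{The Role of the Dimension}\label{sec:dim}

The bounds do not require the features to fill the ambient space. As in \cite{Liu}, we consider data described by finitely many linear charts.

\begin{assumption}\label{ass:intrinsic}
The law $\nu$ is a finite mixture, with positive weights, of laws $\nu_j$. Each $\nu_j$ is the image of a probability measure on $[0,1]^s$ with density in $[1/\Lambda,\Lambda]$ under an injective affine map $\iota_j:[0,1]^s\to[0,1]^d$. Here $s\ge3$, and the noise is as in Assumption \ref{ass:data}.
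\end{assumption}

\begin{theorem}\label{theo:intrinsic}
Under Assumptions \ref{ass:intrinsic} and \ref{ass:init}, Theorem \ref{theo:main} holds with $s$ in place of $d$ in \eqref{eq:main}. The constants now depend also on the maps $\iota_j$ and on the mixture weights.
\end{theorem}

\begin{proof}
Define $q$, $h$ and $B_n$ with $s$ in place of $d$. The proof of Theorem \ref{theo:approx} uses the density of $\nu$ only to bound the mass of a ball of radius $r$, and this mass is now at most $Cr^s$. The proof of Theorem \ref{theo:flow} then needs only $B_n\le n$ and $B_n\to\infty$. Both theorems therefore hold as stated.

Record the component from which each observation is drawn. W.h.p.\ each component receives at least $cn$ observations. For an admissible network, every $(\phi_a-\phi_b)\circ\iota_j$ lies in the class $\calS_J(CB_n)$ on $\R^s$. Besides the margins on the sample, this is the only property of the network used in Theorems \ref{theo:upper} and \ref{theo:lower}. Every component has noise rate at most $\Lambda\eta$, so the proof of Theorem \ref{theo:upper} applies to each of them. Some component has noise rate at least $\eta$, and the proof of Theorem \ref{theo:lower} applies to that one. We conclude as in Theorem \ref{theo:main}.
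\end{proof}

The exponent $s/(s+3)$ improves as $s$ grows. The constants, and the sample size from which the bounds apply, may well deteriorate with $s$.

\section{Conclusion}\label{sec:conclusion}

Gradient flow on a ReLU network with one wide hidden layer overfits noisy labels in a tempered way, in every fixed dimension $d\ge3$. The flow acquires a margin of the optimal order before its features have changed appreciably, and it keeps that margin however much they change later. The margin alone then bounds the clean error from above and from below.

Several questions remain. We have not closed the gap between the exponents $1$ and $d/(d+3)$, and the upper bound is informative only for small $\eta$. The required width, $n^4$ for one hidden layer and $n^8$ for more, has not been optimized. The proof does not cover dimension two, curved manifolds, dependent samples, discrete step sizes, or networks with several wide layers.

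\appendix
\section{Useful Lemmas}

\begin{lemma}[Section 5 of \cite{Davis}]\label{lem:chain}
Let $L$ be locally Lipschitz and definable in an o-minimal structure. Along any absolutely continuous curve with $\dot\theta\in-\partial L(\theta)$ almost everywhere, $\frac d{dt}L(\theta)=-\|\dot\theta\|^2$ almost everywhere.
\end{lemma}

Our loss is definable in the real exponential field, so the lemma applies to it.

\begin{lemma}[\cite{CW}]\label{lem:CW}
For $d\ge2$, any $N$ points in $\R^d$ can be ordered so that every open halfspace separates at most $C_dN^{1-1/d}$ pairs of consecutive points.
\end{lemma}

\begin{lemma}[Corollary 2.5 in \cite{MV}]\label{lem:MV}
Let $N,p\ge2$ be integers, $0<\epsilon<1$ and $t>0$. Let $A\subset\{1,\dots,p\}^N$ be such that any two distinct elements differ by at least $t$ in at least $\epsilon N$ coordinates. Let $v$ be the largest size of a set $I$ of coordinates such that the projection of $A$ on $I$ contains a product $\prod_{i\in I}\{a_i,b_i\}$ with $|a_i-b_i|\ge t$. Then $\log|A|\le Cv\log^2(p/\epsilon)$, with $C$ absolute.
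\end{lemma}

\section{A Covering Estimate and a Margin Bound}

The first lemma applies Maurey's sampling argument at each scale, a standard method for convex hulls \cite{CKP,SX}.

\begin{lemma}\label{lem:cover}
Let $u$ map $S^d$ into a Hilbert space, with $\|u(w)\|\le a$ and $\|u(w)-u(w')\|\le a|w-w'|/r$, where $0<r\le1$. For every integer $M\ge1$, the absolutely convex hull of $u(S^d)$ is covered by $\exp\big(CM\log(2+r^{-d}/M)\big)$ balls of radius $Ca/\sqrt M$.
\end{lemma}

\begin{proof}
Let $w^{(l)}$ be a point nearest to $w$ in a maximal $r2^{-l}$-separated subset of $S^d$, and put $l_*=\lceil\log_2M\rceil$. Up to an error of norm at most $a/M$,
\[
u(w)=u(w^{(0)})+\sum_{l=1}^{l_*}\big(u(w^{(l)})-u(w^{(l-1)})\big).
\]
The term of index $l\ge0$ has norm at most $3a2^{-l}$. It takes at most $N_l=C2^{ld}r^{-d}$ values, because each $w^{(l)}$ is compatible with boundedly many $w^{(l-1)}$.

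Put $M_l=\lceil M2^{-l}\rceil$. By independent sampling, every absolutely convex combination of these values is within $3a2^{-l}/\sqrt{M_l}$ of an average of $M_l$ of them, taken with signs. These errors sum to at most $Ca/\sqrt M$. There are at most $\binom{2N_l+M_l}{M_l}$ such averages, and
\[
\sum_{l=0}^{l_*}\log\binom{2N_l+M_l}{M_l}\le C\sum_{l\ge0}M2^{-l}\big(l+\log(2+r^{-d}/M)\big)\le CM\log(2+r^{-d}/M).\qedhere
\]
\end{proof}

The second is the double-sample argument of \cite{Bartlett}, combined with Lemma \ref{lem:MV} to avoid a logarithm of the sample size.

\begin{lemma}\label{lem:margin}
Let $\fat_{1/16}\calG\le v$, let $x_1,\dots,x_m$ be independent with law $\mu$, and let $1/m\le\epsilon\le1/2$. With probability at least $1-2e^{-\epsilon m}$, every $g\in\calG$ with $g(x_i)\ge1$ for all but $\epsilon m$ indices satisfies
\[
\mu(g\le1/2)\le\delta:=C\Big(\epsilon+\frac vm\log^2\frac1\epsilon\Big),
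\]
where $C$ is a large absolute constant.
\end{lemma}

\begin{proof}
Draw a second sample of size $m$. If some $g$ violates the conclusion, then with probability at least $1/2$ it satisfies $g\le1/2$ at $\delta m/2$ or more of the new points. Condition on the $m$ unordered pairs of old and new points. What remains random is which point of each pair is the old one.

Replace each $g$ by the vector $\bar g\in\{0,\dots,16\}^{2m}$ of values of $\lfloor16\min(1,\max(0,g))\rfloor$. Among these vectors, choose a maximal family $A$ whose members differ pairwise by at least $3$ in at least $2\epsilon m$ coordinates. A product set as in Lemma \ref{lem:MV}, with $t=3$, gives a $1/16$-shattered set for $\calG$. So $\log|A|\le C'v\log^2(1/\epsilon)$.

By maximality, $\bar g$ is within $2$ of some $u\in A$ outside $2\epsilon m$ coordinates. For the violating $g$, the set $\{u\le10\}$ then contains at most $3\epsilon m$ old points and at least $\delta m/4$ new points. For fixed $u$, Hoeffding's inequality bounds the probability of this imbalance by $e^{-\delta m/32}$. The total probability of failure is at most $2|A|e^{-\delta m/32}\le2e^{-\epsilon m}$.
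\end{proof}

\end{document}
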